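# On the survival curves of neural net type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether maximum likelihood finds the good survival curves contained in a neural net sieve for the conditional log-hazard function. In general it does not. Integration over time acts as a second hidden layer. If the hazard is monotone in a projection pursuit score, nets with one hidden layer and $K$ nodes approximate the survival function at the rate $\log K/K$, for every dimension and covariate distribution. For threshold nets, a least squares estimator then attains the minimax rate $n^{-2/3}$ up to logarithms. On the same sieve, the survival curves of the ML-estimator can converge arbitrarily slowly. One dichotomized covariate with a non-proportional effect is enough, both for threshold nets and for sigmoid nets with unrestricted weights.

**Keywords:** neural net sieves, survival function, maximum likelihood, minimum contrast estimation, proportional hazards

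## 1 Introduction

Following the spline results of Kooperberg, Stone, and Truong (1995), Döhler and Rüschendorf (2001), cited below as DR (2001), obtained convergence rates for ML-estimators of a conditional log-hazard over truncated nets with one hidden layer. Later work treats composite models by adding layers; see Zhong, Mueller, and Wang (2022). Depth separation theorems show that extra layers can be necessary; see Eldan and Shamir (2016), Safran, Reichman, and Valiant (2024), and Bortolotto, Ganacim, and Oliveira (2026). These results concern the function computed by the net. In survival analysis, however, the net is exponentiated and integrated over one of its inputs before a curve is reported.

This raises a question which seems not to have been considered. *Does the sieve contain much better survival curves than its hazards suggest, and if so, does the ML-estimator find them?*

In section 2 we show that the sieve approximates the survival functions of a class of hazards with two hidden layers. A least squares estimator has squared error $O(n^{-2/3}\log^2 n)$ on this class for threshold nets and $O(n^{-1/3}\log^2n)$ for sigmoid nets, uniformly in the covariate distribution. In section 3 we fix a hazard in this class and show that the curves of the ML-estimator, and of its complexity regularized version, have no distribution-free rate at all. In the final section we determine which two-sample models the threshold sieve can reach.

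Several ideas are borrowed. Replacing a mixture by fast switching is the chattering principle of control theory (Warga (1972)). Our contrast is a form of the Brier score (Graf et al. (1999)). The exponent $2/3$ is familiar from isotonic estimation; for single index models see Balabdaoui, Henzi, and Looser (2024). The rigidity of the jumps of shallow threshold nets is classical; see Sontag (1992). Slow rates are built block by block as in Devroye, Györfi, and Lugosi (1996, Chapter 7). Other failures of ML in misspecified models are discussed by Birgé (2006).

We use the censoring model of DR (2001). The survival time $T$ and the censoring time $C\in[0,1]$ are independent given $X\in[0,1]^k$. We assume $P(C=1|X)\ge c_0>0$. The data are $n$ iid copies $(y_i,\delta_i,x_i)$ of $(T\wedge C,1_{(T\le C)},X)$. The true log-hazard $\alpha_0$ is bounded. Write

$$\overline F_\alpha(t|x)=\exp\Big(-\int_0^te^{\alpha(\tau|x)}d\tau\Big),\qquad \overline F_0=\overline F_{\alpha_0},$$

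let $\overline F_C$ be the conditional survival function of $C$, and let $\|\cdot\|$ be the norm of $L^2(dt\otimes P^X)$. The log-likelihood is

$$L_n(\alpha)=\sum_{i=1}^n\Big(\delta_i\alpha(y_i|x_i)-\int_0^{y_i}e^{\alpha(\tau|x_i)}d\tau\Big).$$

With $\Lambda=EL_1$ and $G(y)=e^y-1-y$,

$$\Lambda(\alpha_0)-\Lambda(\alpha)=\iint \overline F_C\,\overline F_0\,e^{\alpha_0}\,G(\alpha-\alpha_0)\,dt\,dP^X.\tag{1.1}$$

An activation function $\sigma$ is nondecreasing with limits $0$ and $1$. The class $\mathcal F(K)$ consists of the nets

$$f(t,x)=\sum_{j=1}^Kc_j\,\sigma(a_jt+w_j^Tx+b_j)\tag{1.2}$$

with arbitrary real weights. The sieve is $T_L\circ\mathcal F(K)$, where $T_L$ truncates to $[-L,L]$. We mainly consider $\sigma_t=1_{[0,\infty)}$ and $\sigma_s(y)=1/(1+e^{-y})$. By Baum and Haussler (1989) and Karpinski and Macintyre (1997), the VC-dimension of the subgraphs satisfies

$$\dim_{VC}T_L\circ\mathcal F(K)=O(K^s\log K),\qquad s=1\text{ for }\sigma_t,\quad s=4\text{ for }\sigma_s.\tag{1.3}$$

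## 2 Convergence rates for the least squares estimator

Let $\mathcal M(L,m,B)$ be the class of log-hazards of the form

$$e^{\alpha_0(t|x)}=\varphi(t,u(x)),\qquad u(x)=\sum_{j=1}^mg_j(w_j^Tx).\tag{2.1}$$

Here the $g_j:\mathbb R\to[0,1]$ are nondecreasing. The link $\varphi:[0,1]\times[0,m]\to[e^{-L},e^L]$ is measurable, nondecreasing in its second argument, and satisfies

$$\int_0^1\big(\varphi(t,v')-\varphi(t,v)\big)dt\le B(v'-v)\qquad\text{for }v<v'.\tag{2.2}$$

No smoothness in $t$ is assumed. Examples are Cox models with an additive predictor of bounded variation, and additive models with an unknown, time-dependent monotone link. The score $u$ plays the role of a first hidden layer and $\varphi$ that of a second.

The next lemma is a planar discrepancy bound for a non-uniform measure. The general theorem of Aistleitner, Bilyk, and Nikolov (2018) has the order $(\log N)^{3/2}/N$ in the plane. A bisection in the manner of van der Corput gives a single logarithm.

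**Lemma 2.1** *Let $0\le p_0\le\dots\le p_R\le1$ be measurable functions on $[0,1]$, and divide $[0,1]$ into $N$ equal cells. There are unions of cells $E_0\subset\dots\subset E_R$ such that for all $i$ and $t$*

$$\Big|\int_0^t(1_{E_i}-p_i)\,d\tau\Big|\le\frac{\log_2(R+2)+2}{N}.$$

**Proof:** Put $p_{-1}=0$, $E_{-1}=\emptyset$, $p_{R+1}=1$, $E_{R+1}=[0,1]$, and $D_i(t)=N\int_0^t(1_{E_i}-p_i)$. Thus $D_{-1}=D_{R+1}=0$.

Suppose that $E_a\subset E_b$ have been constructed and that $a<c<b$. Let $Q(t)=N\int_0^t(p_b-p_a)$. Since $0\le p_c-p_a\le p_b-p_a$, there is a nondecreasing 1-Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and

$$N\int_0^t(p_c-p_a)=\psi(Q(t)).$$

Number the cells of $E_b\setminus E_a$ from left to right. Form $E_c$ by adding to $E_a$ the $r$-th of these cells whenever $\lfloor\psi(r)\rfloor>\lfloor\psi(r-1)\rfloor$.

Let $t$ be a grid point, and let $r$ be the number of cells of $E_b\setminus E_a$ to its left. Then $r-Q(t)=D_b(t)-D_a(t)$. Hence, for some $\vartheta,\vartheta'\in[0,1]$,

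$$D_c(t)=D_a(t)+\lfloor\psi(r)\rfloor-\psi(Q(t))=(1-\vartheta)D_a(t)+\vartheta D_b(t)-\vartheta'.$$

So $|D_c|\le\max(|D_a|,|D_b|)+1$ on the grid. Taking $c=\lfloor(a+b)/2\rfloor$, we reach all indices in $\lceil\log_2(R+2)\rceil$ rounds. Within a cell, $D_i$ changes by at most $1$. □

**Theorem 2.2 (time as a hidden layer)** *Let $\alpha_0\in\mathcal M(L,m,B)$ and $K=(m+1)N$. For every activation function and every distribution of $X$,*

$$\inf_{\alpha\in T_L\circ\mathcal F(K)}\|\overline F_\alpha-\overline F_0\|\le\frac{Bm+e^L\big(\log_2(mN+2)+2\big)}{N}.\tag{2.3}$$

*For $\sigma_t$ the bound holds in the supremum norm.*

**Proof:** The function $\iota(x)=\sum_j\lfloor Ng_j(w_j^Tx)\rfloor$ is a sum of $mN$ indicators of half-spaces, which may be open, closed or trivial. It satisfies $0\le u-\iota/N\le m/N$. Apply Lemma 2.1 to

$$p_i(t)=\frac{\varphi(t,i/N)-e^{-L}}{e^L-e^{-L}},\qquad 0\le i\le mN.$$

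Let $i(t)$ be the number of sets $E_i$ which do not contain $t$, and put

$$f(t,x)=L+2L\big(\iota(x)-i(t)\big).$$

This is a threshold net with $mN$ nodes in $x$, $N-1$ nodes in $t$ and one constant node. We have $f\ge L$ if $t\in E_{\iota(x)}$, and $f\le-L$ otherwise. Therefore

$$\exp\big(T_Lf(t,x)\big)=e^{-L}+(e^L-e^{-L})\,1_{E_{\iota(x)}}(t).$$

By Lemma 2.1 and (2.2), the cumulative hazards of $T_Lf$ and $\alpha_0$ differ everywhere by at most the right side of (2.3). The same then holds for the survival functions.

For general $\sigma$ and affine $\ell$, we have $\sigma(A^2\ell+A)\to1_{(\ell\ge0)}$ pointwise as $A\to\infty$. So $f$ is a pointwise limit of nets in $\mathcal F(K)$, and (2.3) follows by dominated convergence. □

The hazard just constructed takes only the values $e^{\pm L}$, so its likelihood is typically poor. To make use of it we change the contrast. Let $W$ be a function with values in $[0,1]$ which stands in for $\overline F_C$. Let $u_1,\dots,u_n$ be iid uniform on $[0,1]$ and independent of the data. Let $\widetilde\alpha_n$ minimize, up to an error $1$,

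$$\sum_{i=1}^n\Big(1_{(y_i>u_i)}-W(u_i|x_i)\,\overline F_\alpha(u_i|x_i)\Big)^2,\qquad\alpha\in T_L\circ\mathcal F(K_n).\tag{2.4}$$

If the censoring distribution is known, take $W=\overline F_C$. If $C$ is independent of $(T,X)$, a Kaplan–Meier estimate from a separate part of the sample can be used.

We need the following standard consequence of Theorem 11.4 in Györfi et al. (2002). Suppose the responses and the functions in a class $\mathcal S$ take values in $[0,1]$. Then a least squares estimate $h_n$ of the regression function $h_0$, in the above sense, satisfies

$$E\|h_n-h_0\|^2\le2\inf_{h\in\mathcal S}\|h-h_0\|^2+\frac{c}{n}\Big(1+\log\sup_\nu N\big(\tfrac1{80n},\mathcal S,L^1(\nu)\big)\Big).\tag{2.5}$$

Here $N$ is the covering number, $\nu$ ranges over empirical measures, and $c$ is an absolute constant.

**Theorem 2.3 (least squares neural net estimator)** *Let $\sigma\in\{\sigma_t,\sigma_s\}$ and $K_n=\lceil n^{1/(2+s)}\rceil$. Uniformly in $\alpha_0\in\mathcal M(L,m,B)$ and in the distribution of $X$,*

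$$E\|\overline F_{\widetilde\alpha_n}-\overline F_0\|^2=O\Big(n^{-\frac2{2+s}}\log^2n+\|W-\overline F_C\|^2\Big).\tag{2.6}$$

**Proof:** The regression function in (2.4) is $h_0=\overline F_C\overline F_0$, and $\mathcal S=\{W\overline F_\alpha\}$. For $\alpha,\alpha'$ in the sieve,

$$|\overline F_\alpha-\overline F_{\alpha'}|(t|x)\le e^L\int_0^1|\alpha-\alpha'|(\tau|x)\,d\tau.$$

So it suffices to cover the sieve in $L^1(d\tau\otimes\nu')$, where $\nu'$ is the $x$-marginal of $\nu$. By (1.3) and the covering bound for VC-classes (van der Vaart and Wellner (1996), Theorem 2.6.7), the last term of (2.5) is $O(K_n^s\log^2n/n)$.

By Theorem 2.2 the first term is $O(K_n^{-2}\log^2n+\|W-\overline F_C\|^2)$. Finally,

$$c_0\|\overline F_\alpha-\overline F_0\|\le\|W\overline F_\alpha-h_0\|+\|W-\overline F_C\|.\qquad\square$$

For $L,B\ge1$ the class contains the hazards $1+g(x_1)$ with nondecreasing $g:[0,1]\to[0,1]$. For uniform $X$, the usual Assouad bound for monotone functions gives the minimax lower bound $n^{-2/3}$. So with $W=\overline F_C$ the threshold estimator is optimal up to the logarithm.

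## 3 Slow convergence of the neural net ML-estimator

From now on $k=1$, $\sigma\in\{\sigma_t,\sigma_s\}$, and $C$ is independent of $(T,X)$. We consider the two-sample model

$$\alpha_0(t|x)=\alpha_+(t)\ \text{ for }x>\tfrac12,\qquad \alpha_0(t|x)=\alpha_-(t)\ \text{ for }x\le\tfrac12,\tag{3.1}$$

with bounded measurable $\alpha_\pm$.

We shall show that at most distances from the cut point, measured on a logarithmic scale, a net is a proportional hazards model wherever it is not large. For sigmoid nets the difficulty is that huge coefficients may cancel.

To deal with this we use an inequality of Borwein and Erdélyi (1996). If $y$ is a real linear combination of $J$ exponentials with real exponents, then

$$|y'(r)|\le\frac{2J}{\min(r-a,b-r)}\max_{[a,b]}|y|,\qquad a<r<b.\tag{3.2}$$

**Lemma 3.1** *For every $K$ there are $\eta\in(0,1)$ and $C_K\ge1$ with the following property. Let $g(r)=\sum_{j\le K}c_j\sigma_s(w_jr+b_j)$. Suppose that each node is either*

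- *slow: $|w_j|\le\eta$, or*
- *fast: $|w_j|\ge1/\eta$, and $|w_jr+b_j|\ge1/\eta$ on $[1,2]$.*

*Put $g^*=\sum_{\rm slow}c_j\sigma_s(b_j)+\sum_{\rm fast}c_j1_{(w_j+b_j>0)}$. Then*

$$|g(1)-g^*|\le C_K\operatorname{osc}_{[1,2]}g.$$

**Proof:** Otherwise there is a sequence of such nets with $\eta\to0$ for which

$$h=\frac{g-g^*}{g(1)-g^*}\to1\quad\text{uniformly on }[1,2].$$

Write $h=P+E$, where $P$ collects the slow nodes and $E$ the fast ones. Then $P(0)=0$. The function $E$ is a linear combination of terms $e_j/(1+e_j)$, where $e_j(z)=\exp(\pm(w_jz+b_j))$ and $|e_j|\le e^{-1/\eta}$ on the strip $1\le\operatorname{Re}z\le2$. Let

$$Q_1(z)=\prod_{\rm slow}\frac{1+e^{w_jz+b_j}}{1+e^{b_j}},\qquad Q_2(z)=\prod_{\rm fast}(1+e_j(z)).$$

Then $Q_1\to1$ locally uniformly in $\mathbb C$, and $Q_2\to1$ uniformly on the strip.

The function $y=Q_1Q_2h$ is a combination of at most $J=2^K$ real exponentials, and it stays bounded on $[1,2]$. Applying (3.2) $l$ times on nested intervals gives

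$$|y^{(l)}(3/2)|\le(4Jl)^l\max_{[1,2]}|y|.$$

Hence $y$, and with it $h$, stays bounded on the disc with centre $3/2$ and radius $1/(8eJ)$. By Vitali's theorem $h\to1$ locally uniformly on this disc. Let $U$ be the concentric disc of half the radius.

For a fast node define

$$A_jh(z)=\int_0^1h(z+2\pi i\theta/w_j)\,d\theta.$$

This operator annihilates $e_j/(1+e_j)$, which is a power series in $e_j$ without constant term. The $A_j$ commute, so their product $A$ annihilates $E$. Since $A$ averages over shifts of length at most $2\pi K\eta$, we obtain

$$AP=Ah\to1\quad\text{on }U.\tag{3.3}$$

In particular $P\not\equiv0$ eventually.

On the other hand, $Q_1P$ solves an equation $\prod_{l\le J}(\frac{d}{dz}-\lambda_l)(Q_1P)=0$ with $|\lambda_l|\le K\eta$. Let $d>0$ be the Euclidean norm of its initial data at $0$. Solutions depend continuously on the coefficients and the initial data. So along a subsequence $P/d$ converges locally uniformly to a polynomial $p\not\equiv0$ with $p(0)=0$.

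Then also $AP/d\to p$ on $U$. By (3.3), $1/d\to p(z)$ for every $z\in U$. Thus $p$ is constant, a contradiction. □

For a pair $\gamma=(\gamma_+,\gamma_-)$ of functions of $t$, write $|\gamma|=\max(|\gamma_+|,|\gamma_-|)$. Call $\gamma$ *proportional* if $\gamma_+-\gamma_-$ is a.e. constant. Call it *$(M,\varepsilon)$-proportional* if for some $v\in\mathbb R$ the set

$$\{t\in[0,1]:\ |\gamma(t)|<M,\ |\gamma_+(t)-\gamma_-(t)-v|>\varepsilon\}$$

has measure at most $\varepsilon$. Truncation at a level at least $M$ preserves the second property. For a function $f(t,x)$ and $\xi\ge1$, let $f^\xi$ be the pair

$$f^\xi_\pm(t)=f(t,\tfrac12\pm e^{-\xi}).$$

**Lemma 3.2** *For all $K$, $M$ and $\varepsilon\in(0,1)$ there is $A(K,M,\varepsilon)<\infty$ such that, for every $f\in\mathcal F(K)$, the pair $f^\xi$ is $(M,\varepsilon)$-proportional for all $\xi$ outside a set of Lebesgue measure at most $A(K,M,\varepsilon)$.*

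**Proof:** Write the arguments of the nodes as $a_jt+w_j(x-\frac12)+b_j$. Put $\rho=e^{-\xi}$, $R_j=\max(|a_j|,|b_j|)$ and $\kappa=\varepsilon/(8K)$.

Discard the $t$ with $|a_jt+b_j|<\kappa R_j$ for some $j$. This inequality can hold only if $|a_j|\ge R_j/2$, so the discarded set has measure at most $4K\kappa=\varepsilon/2$. Discard the $\xi$ with $\kappa R_j/4<|w_j|\rho<4R_j$ for some $j$. Their measure is at most $K\log(16/\kappa)$.

For the remaining $(t,\xi)$, consider the points $x=\frac12\pm\rho r$ with $1\le r\le2$. A node with $w_j\ne0$ is of one of two types:

- Type I: $|w_j|\rho\ge4R_j$. The argument has the sign of $\pm w_j$.
- Type II: $|w_j|\rho\le\kappa R_j/4$. The argument has the sign of $a_jt+b_j$.

In both cases the argument has modulus at least $|w_j|\rho/2$. The type does not depend on $t$. For $\sigma_t$ it follows that

$$f^\xi_+(t)-f^\xi_-(t)=\sum_{\text{type I}}c_j\operatorname{sign}w_j,\tag{3.4}$$

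which proves the lemma in this case.

For $\sigma_s$, discard also the $\xi$ with $\eta<|w_j|\rho<2/\eta$ for some $j$. Their measure is at most $K\log(2/\eta^2)$. Now Lemma 3.1 applies to $g_\pm(r)=f(t,\frac12\pm\rho r)$. The difference $v=g_+^*-g_-^*$ is the sum of $c_j\operatorname{sign}w_j$ over the fast nodes of type I, so it does not depend on $t$.

It remains to bound the oscillations. After clearing denominators, $\partial_xf(t,\cdot)$ is a combination of at most $3^K$ real exponentials. It therefore vanishes identically or has fewer than $3^K$ real zeros. So $T_{M+1}f(t,\cdot)$ has total variation at most $V=2(M+1)3^K$ on $\mathbb R$. Put

$$o(t,\xi)=\sum_\pm\operatorname{osc}_{[1,2]}T_{M+1}g_\pm.$$

A given distance from $\frac12$ lies in $[\rho,2\rho]$ for a set of $\xi$ of length at most $\log2$. Hence $\int o(t,\xi)\,d\xi\le V$ for every $t$.

By Fubini's theorem and Markov's inequality, for $\xi$ outside a set of measure $2VC_K/\varepsilon^2$, we have $o(t,\xi)\le\varepsilon/C_K$ except on a set of $t$ of measure $\varepsilon/2$. If this bound holds and $|f^\xi(t)|<M$, the truncation in $o$ is inactive. Lemma 3.1 then gives $|f_+^\xi(t)-f^\xi_-(t)-v|\le\varepsilon$. □

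Next we compare the two risks at a single distance from the cut point. The weights $q_\pm=\overline F_C\overline F_{\alpha_\pm}e^{\alpha_\pm}$ are bounded and bounded away from zero on $[0,1)$. For bounded pairs put

$$\ell_\gamma=\frac12\sum_\pm q_\pm G(\gamma_\pm-\alpha_\pm),\qquad d(\gamma)=\int_0^1\ell_\gamma\,dt,\qquad \mathcal E(\gamma)=\frac12\sum_\pm\int_0^1(\overline F_{\gamma_\pm}-\overline F_{\alpha_\pm})^2dt.$$

Let $D$ be the infimum of $d$ over bounded proportional pairs. The next lemma says that correct survival curves can be had only at a definite cost in likelihood.

**Lemma 3.3** *Suppose that $(\alpha_+,\alpha_-)$ is not proportional. There are $M<\infty$ and $c\in(0,1]$ with the following property. For every $\zeta>0$ there is $\varepsilon\in(0,\frac12)$ such that all bounded $(M,\varepsilon)$-proportional pairs satisfy*

$$d(\gamma)\ge D-\zeta+c\,1_{(\mathcal E(\gamma)<c)}.\tag{3.5}$$

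**Proof:** First, there is $e_0>0$ with $\mathcal E^{1/2}\ge e_0$ on proportional pairs. Otherwise the cumulative hazards of a sequence of proportional pairs would converge a.e. to those of $\alpha_\pm$. The latter would then have a constant ratio, contrary to the assumption.

By the growth of $G$ there are $c_1>0$ and $M_0$ such that

$$\ell_\gamma\ge c_1\big(|\gamma|+e^{\gamma_+}+e^{\gamma_-}\big)\quad\text{wherever }|\gamma|\ge M_0.\tag{3.6}$$

Increase $M_0$ so that $c_1M_0\ge2(D+1)$. Let $C_0$ bound $\ell_{(v,0)}$ and $e^{|v|}$ for all constants $|v|\le2M_0+1$. Put $M=\max(M_0,2C_0/c_1)$.

Let $\gamma$ be $(M,\varepsilon)$-proportional with constant $v$. We may assume $d(\gamma)\le D+1$. By (3.6), the set $\{|\gamma|<M_0\}$ then has measure at least $\frac12>\varepsilon$. Hence $|v|\le2M_0+1$.

Let $S=\{|\gamma|\ge M\}$ and $I=\int_S\ell_\gamma$. Define a proportional pair by

$$\gamma'=(v,0)\ \text{ on }S,\qquad \gamma'=(\gamma_-+v,\gamma_-)\ \text{ off }S.$$

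Off $S$ both pairs are bounded by $3M+1$, and they differ by at most $\varepsilon$ except on a set of measure $\varepsilon$. On $S$, (3.6) gives

$$\ell_{\gamma'}\le\ell_\gamma/2,\qquad |e^{\gamma_\pm}-e^{\gamma'_\pm}|\le(1+1/c_1)\ell_\gamma.$$

So, with a constant $C_1$ independent of $\gamma$ and $\varepsilon$,

$$d(\gamma)\ge D+\frac I2-C_1\varepsilon,\qquad e_0\le\mathcal E(\gamma')^{1/2}\le\mathcal E(\gamma)^{1/2}+\Big(1+\frac1{c_1}\Big)I+C_1\varepsilon.$$

Choose $\varepsilon$ with $C_1\varepsilon\le\min(\zeta,e_0/4)$. Then (3.5) holds with

$$c=\min\Big(1,\ \frac{e_0^2}4,\ \frac{e_0}{8(1+1/c_1)}\Big).\qquad\square$$

We allow generous slack in the definition of the ML-estimator. Let $\widehat\alpha_n$ be any estimator with values in $\mathcal F_n=T_{\beta_n}\circ\mathcal F(K_n)$ such that

$$L_n(\widehat\alpha_n)\ge\sup_{\alpha\in\mathcal F_n}L_n(\alpha)-n^{0.9}.\tag{3.7}$$

**Theorem 3.4 (neural net ML-estimator)** *In model (3.1) suppose that $\alpha_+-\alpha_-$ is not a.e. constant. There is $L_0<\infty$ such that for every sequence $\epsilon_n\downarrow0$ there is a Lebesgue density of $X$ with the following property. If $K_n\to\infty$, $K_n=O(n^\theta)$ for some $\theta<1/s$, and $L_0\le\beta_n=O(\log\log n)$ for large $n$, then*

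$$P\big(\|\overline F_{\widehat\alpha_n}-\overline F_0\|^2\ge\epsilon_n\big)\to1.\tag{3.8}$$

**Proof:** Take $M$ and $c$ from Lemma 3.3. Fix $\zeta\in(0,\frac14]$ so small that

$$\frac{D+4\zeta}{1-\zeta}-(1-\zeta)D+\zeta\le\frac c4,\tag{3.9}$$

and take the corresponding $\varepsilon$. Fix a continuous function $b$ and a constant $v$ with $d((b+v,b))\le D+\zeta$.

*The design.* Let $X=\frac12\pm e^{-\xi}$, with a fair sign independent of $\xi$. With probability $\zeta(1-\zeta)^{j-1}$, $j\ge1$, the variable $\xi$ is uniform on $[\xi_{j-1},\xi_j]$. Thus $\pi_j:=P(\xi>\xi_j)=(1-\zeta)^j$. By (1.1),

$$\Lambda(\alpha_0)-\Lambda(\alpha)=E_\xi\,d(\alpha^\xi),\qquad\|\overline F_\alpha-\overline F_0\|^2=E_\xi\,\mathcal E(\alpha^\xi).\tag{3.10}$$

We choose $1=\xi_0<\xi_1<\dots$ and integers $N_0<N_1<\dots$ alternately.

Suppose $\xi_0,\dots,\xi_j$ are given. Choose a continuous function $h$ which equals $b(t)$ for $|x-\frac12|\le e^{-\xi_j}$ and is close in measure to $\alpha_0-v1_{(x>1/2)}$ elsewhere. It can be bounded independently of $j$. Approximate $h$ uniformly by a net (Hornik, Stinchcombe, and White (1989)), and add one node for $v1_{(x>1/2)}$. For $\sigma_s$, let the slope of this node tend to infinity.

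If the approximations are good enough, the resulting function $\alpha$ satisfies $d(\alpha^\xi)\le D+2\zeta$ for all $\xi>\xi_j$. Moreover, the range $\xi\le\xi_j$ contributes at most $\zeta\pi_j$ to $E_\xi\,d(\alpha^\xi)$. All these nets are bounded by some $L_0\ge M$ which depends neither on $j$ nor on $(\epsilon_n)$. Hence there is $N_j$ such that, whatever the later $\xi_i$ are,

$$\inf_{\alpha\in T_L\circ\mathcal F(N_j)}\big(\Lambda(\alpha_0)-\Lambda(\alpha)\big)\le\pi_j(D+3\zeta)\qquad\text{for all }L\ge L_0.\tag{3.11}$$

Enlarge $N_j$ so that it exceeds its predecessors and

$$\max(\epsilon_n,1/\log n)\le\pi_j^2\qquad\text{for all }n\ge N_j.\tag{3.12}$$

Then put $\xi_{j+1}=\xi_j+1+A(N_j,M,\varepsilon)/\zeta$.

*The stochastic error.* Let $Z_n=\sup_{\mathcal F_n}|L_n/n-\Lambda|$. Consider the functions $\delta\alpha(y|x)$ and, for fixed $\tau$, the functions $1_{(\tau\le y)}e^{\alpha(\tau|x)}$. Both classes are bounded by $e^{\beta_n}$ and have VC-dimension at most that of $\mathcal F_n$. Apply the maximal inequality for VC-classes (van der Vaart and Wellner (1996), Theorem 2.14.1) and integrate over $\tau$. This gives

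$$EZ_n=O\Big(e^{\beta_n}\sqrt{K_n^s\log n/n}\Big)=o(1/\log n).$$

For large $n$ define $j$ by $N_j\le K_n<N_{j+1}$. Then $n\ge N_j$, so (3.12) applies. By (3.7) and (3.11), with probability tending to one,

$$\Lambda(\alpha_0)-\Lambda(\widehat\alpha_n)\le\pi_j(D+3\zeta)+2Z_n+n^{-0.1}\le\pi_j(D+4\zeta).\tag{3.13}$$

*The lower bound.* Fix a sample for which (3.13) holds, and condition on $\xi>\xi_{j+1}$. By Lemma 3.2 and the choice of the intervals, $\widehat\alpha_n^\xi$ is $(M,\varepsilon)$-proportional with conditional probability at least $1-\zeta$. Let $\vartheta$ be the conditional probability that it is $(M,\varepsilon)$-proportional and $\mathcal E(\widehat\alpha_n^\xi)<c$. By (3.5) and (3.10),

$$\Lambda(\alpha_0)-\Lambda(\widehat\alpha_n)\ge\pi_{j+1}\big((1-\zeta)D-\zeta+c\vartheta\big).$$

Comparison with (3.13) and (3.9) yields $\vartheta\le\frac14$. So $\mathcal E(\widehat\alpha_n^\xi)\ge c$ with conditional probability at least $\frac12$. By (3.10) and (3.12),

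$$\|\overline F_{\widehat\alpha_n}-\overline F_0\|^2\ge\frac c2\,\pi_{j+1}\ge\frac c4\sqrt{\epsilon_n}.$$

For large $n$ this exceeds $\epsilon_n$. □

The theorem covers the complexity regularized estimator $\alpha_n^*$ of DR (2001, section 3). For $k=1$ its models are nested and have $\beta_n=\frac15\log\log n$. The largest has $\lceil(n/\log n)^{1/5}\rceil$ nodes, and its penalty on the scale of $L_n$ is $O(n^{4/5}\log n)$. So $\alpha_n^*$ satisfies (3.7) for that model.

## 4 Comparison of the estimators, crossing hazards and limitations

If $\alpha_+\ge\alpha_-$ and $L\ge\|\alpha_0\|_\infty$, model (3.1) belongs to $\mathcal M(L,1,e^L)$. To see this, take $u=1_{(x>1/2)}$ and $\varphi(t,v)=(1-v)e^{\alpha_-(t)}+ve^{\alpha_+(t)}$. Theorems 2.3 and 3.4 therefore apply to one and the same sieve.

**Corollary 4.1 (two contrasts on one sieve)** *Let $\alpha_+-\alpha_-$ be nonnegative and not a.e. constant, for example $\alpha_-=0$ and $\alpha_+(t)=t$. Let $L$ be large enough and $W=\overline F_C$. Compute both estimators on $T_L\circ\mathcal F(\lceil n^{1/(2+s)}\rceil)$. For every $\epsilon_n\downarrow0$ there is a density of $X$ such that*

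$$E\|\overline F_{\widetilde\alpha_n}-\overline F_0\|^2=O\big(n^{-\frac2{2+s}}\log^2n\big),\qquad P\big(\|\overline F_{\widehat\alpha_n}-\overline F_0\|^2\ge\epsilon_n\big)\to1.$$

For threshold nets the monotonicity in (2.1) cannot be dropped. In the two-sample model it is exactly the right condition.

**Proposition 4.2** *Let $\sigma=\sigma_t$ and $L\ge\|\alpha_0\|_\infty$ in model (3.1). Then*

$$\sup_{P^X}\ \inf_{\alpha\in T_L\circ\mathcal F(K)}\|\overline F_\alpha-\overline F_0\|\to0\qquad(K\to\infty)$$

*if and only if $\alpha_+\ge\alpha_-$ a.e. or $\alpha_+\le\alpha_-$ a.e.*

**Proof:** Call such pairs ordered. Sufficiency follows from Theorem 2.2, with $u=1_{(x\le1/2)}$ in the second case.

For an ordered pair the difference of the cumulative hazards is monotone, and this property passes to limits. So if $(\alpha_+,\alpha_-)$ is not ordered, there is $e_1>0$ with $\mathcal E^{1/2}\ge e_1$ on ordered pairs.

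Put $\varepsilon=e_1e^{-L}/2$. Let $X=\frac12\pm e^{-\xi}$ with $\xi$ uniform on an interval of length $2A(K,1,\varepsilon)$. Let $f\in\mathcal F(K)$. By (3.4), with probability at least $\frac12$ the pair $(T_Lf)^\xi$ agrees with an ordered pair bounded by $L$, outside a set of measure $\varepsilon$. In that case $\mathcal E((T_Lf)^\xi)^{1/2}\ge e_1-\varepsilon e^L=e_1/2$. Hence $\|\overline F_{T_Lf}-\overline F_0\|^2\ge e_1^2/8$ for every $K$. □

For threshold nets, large $L$, and $\alpha_\pm$ of bounded variation, the distribution-free behaviour of the survival curves is therefore as follows. Logarithmic factors are omitted. The ML entry in the first row follows from the bound (2.4) of DR (2001), since there the log-hazard is approximated uniformly to order $1/K$.

| The two hazards are | ML-estimator | Least squares estimator |
|---|---|---|
| proportional | $O(n^{-2/3})$ | $O(n^{-2/3})$ |
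| ordered, not proportional | no rate | $O(n^{-2/3})$ |
| crossing | no rate | no rate |

Three points remain open. The density in Theorem 3.4 is unbounded at the cut point, and we have not determined the rate of the ML survival curves under bounded densities. The theorem covers those $K_n$ for which the stochastic term of DR (2001) decays polynomially, but says nothing about larger nets. Finally, the exponent $1/3$ for sigmoid nets in (2.6) comes from (1.3), and we do not claim that it is sharp.
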